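# Iteration Complexity of Sparse Bayesian Learning With More Sources Than Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—For orthogonal sources whose dictionary columns span the sensor space, the noiseless cost of multiple measurement sparse Bayesian learning (M-SBL) has no spurious local minima, even with more sources than sensors. We study how long the M-SBL algorithms take to approach the minimum. For every $M\times N$ dictionary, EM from an explicit start comes within $\varepsilon$ of the minimum cost in $O((N/\varepsilon)\log(2M/\varepsilon))$ iterations. The fixed point update, which is usually preferred for its speed, can need $e^{\Omega(M)}$ iterations, and so can MacKay's update. Our example is highly coherent but satisfies the known exact recovery conditions. We then show that a preliminary multiplicative phase removes this obstruction, giving $O((M/\varepsilon)\log(2N/M))$ iterations in total. Both upper bounds extend to noisy and non-orthogonal data whose optimal covariance misfit is below a small constant. Order $M^2$ independent Gaussian snapshots ensure this with high probability.**

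***Index Terms*—Sparse Bayesian Learning, Source Localization, EM Algorithm, Iteration Complexity**

## I. Introduction

In jointly-sparse source localization one observes

$$Y=AX+E, \tag{1}$$

where $A=[a_1\ldots a_N]\in\mathbb R^{M\times N}$ is a known dictionary with $N\ge M$, the matrix $X\in\mathbb R^{N\times L}$ has $k$ nonzero rows, and $E$ is noise. The task is to find the set $S$ of nonzero rows. M-SBL [1] does this by minimizing a nonconvex cost over one variance per column.

Balkan, Kreutz-Delgado and Makeig [2] proved that, without noise, every local minimum of this cost identifies $S$ even for $k\ge M$, under two conditions.

(i) The nonzero rows of $X$ are orthogonal.

(ii) The matrices $a_ia_i^T$ are linearly independent.

This does not tell us whether an algorithm gets near the minimum in a reasonable time. The usual algorithms are EM [1], the fixed point update of [3] that is used in [2], and MacKay's update [4]. None of them moves a zero variance, so all three have nonoptimal fixed points on the boundary, near which they may stall.

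Later statistical analyses give finite-snapshot guarantees for global minimizers of constrained versions of the cost [5], [6]. On the algorithmic side, there are results on convergence to stationary points [7], [8], on local rates [7], and on the rate at which EM becomes nearly stationary [9]. The cost is also known to be convex near the sample covariance [10]. We are not aware of an earlier bound, uniform over dictionaries, on the time these updates need to reach the global minimum, or of a superpolynomial lower bound.

We prove both kinds of result, and they reverse the usual ranking of the algorithms. Under (i), with nonsingular sample covariance, EM obeys a polynomial bound on every dictionary (Theorem 1). The fixed point and MacKay updates can take exponential time under (i) and (ii) together (Theorem 3). Once the covariance misfit is below a constant, however, these updates are fast, and a simple preliminary phase brings them there. The total number of iterations then grows only logarithmically with the resolution $N$ (Theorem 2).

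Tracking a divergence from the solution is a classical method for convex problems [11]. Our preliminary phase is the multiplicative algorithm of optimal design [12], whose logarithmic dependence on $N$ is known [13]. Exponential slowdowns have been constructed for other algorithms by different means [14], [15].

Section II reviews the algorithms. Section III proves the upper bounds, Section IV constructs the slow instance, and Section V concludes.

## II. M-SBL

Let $R=YY^T/L$, fix $\sigma^2\ge0$, and put $\Sigma=\Sigma(\gamma)=\sum_i\gamma_ia_ia_i^T+\sigma^2I$. We assume throughout that $R\succ0$, that no $a_i$ is zero, and that $\Sigma(\gamma)\succ0$ for positive $\gamma$. The M-SBL cost and the *misfit* are

$$\mathcal L(\gamma)=\log|\Sigma|+\operatorname{tr}(\Sigma^{-1}R),\qquad \mathcal E(\gamma)=\mathcal L(\gamma)-\log|R|-M\ge0. \tag{2}$$

Sublevel sets are compact, so there is a global minimizer $\gamma^*\ge0$. Write $\mathcal E^*=\mathcal E(\gamma^*)$. In the noiseless case, (i) gives $\mathcal E^*=0$.

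Define

$$u_i=a_i^T\Sigma^{-1}R\Sigma^{-1}a_i,\qquad v_i=a_i^T\Sigma^{-1}a_i,\qquad n_i=a_i^TR^{-1}a_i,$$

together with $g_i=u_i-v_i=-\partial\mathcal L/\partial\gamma_i$ and $r_i=u_i/v_i$. We consider three updates, always from a positive start $\gamma^{(0)}$:

$$\text{EM:}\qquad\gamma_i^+=\gamma_i(1+\gamma_ig_i), \tag{3}$$

$$\text{fixed point:}\qquad\gamma_i^+=\gamma_ir_i^{\,b},\quad 0<b\le1, \tag{4}$$

$$\text{preliminary:}\qquad\gamma_i^+=\gamma_iv_i/n_i. \tag{5}$$

In (4), $b=1/2$ is the update used in [2] and $b=1$ is MacKay's. Each update costs $O(NM^2)$ operations. We call $\gamma_i^{(0)}=M/(Nn_i)$ the *balanced start*.

## III. Analysis

### A. Normalization and Local Estimates

Theorems are stated in the original variables. In the proofs we replace $a_i$ by $R^{-1/2}a_i/\sqrt{n_i}$ and $\gamma_i$ by $n_i\gamma_i$. This preserves the misfit and all three updates, and gives $R=I$ and $\|a_i\|=1$. The normalized minimizer is denoted by $p$.

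The noise term becomes $\sigma^2R^{-1}$. We regard its eigenvectors as extra unit columns whose weights $\gamma_i=p_i$ are *frozen*. A primed sum includes these columns. Matrix norms are Frobenius norms unless stated otherwise.

With $K=\Sigma^{-1}$ we have $v_i=a_i^TKa_i$, $u_i=a_i^TK^2a_i$ and $\mathcal E=\operatorname{tr}K-M-\log|K|$. Moreover,

$$\gamma_iv_i\le1,\qquad \lambda_{\min}(K)\le v_i\le r_i\le\lambda_{\max}(K). \tag{6}$$

If $q\ge0$ and $\sum_i q_ia_ia_i^T\preceq\lambda I$, then for symmetric $Z$ and real $x_i$,

$$\sum_i q_i(a_i^TZa_i)^2\le\lambda\|Z\|^2,\qquad \Big\|\sum_i q_ix_ia_ia_i^T\Big\|^2\le\lambda\sum_i q_ix_i^2. \tag{7}$$

The first inequality follows from $(a_i^TZa_i)^2\le a_i^TZ^2a_i$, and the second is its dual.

Let $\mathcal B=\{\gamma\ge0:\mathcal E(\gamma)\le c_0\}$ for a small constant $c_0$, and put $\delta=2\sqrt{c_0}$. On $\mathcal B$, both $\|K-I\|$ and $\|\Sigma-I\|$ are at most $\delta$. The second derivative of the cost with respect to $\Sigma$, in direction $Z$, is

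$$2\operatorname{tr}(KZKZK)-\operatorname{tr}(KZKZ). \tag{8}$$

It equals $(1+O(\delta))\|Z\|^2$ when $\Sigma$ is within $O(\delta)$ of $I$ in operator norm. Hence, for $\gamma,q\in\mathcal B$ and $K_q=\Sigma(q)^{-1}$,

$$\sum_i(\gamma_i-q_i)g_i\le\mathcal E(q)-\mathcal E(\gamma)-\tfrac14\|K-K_q\|^2. \tag{9}$$

Put $\psi_i=\log r_i$. Each of $v_i,g_i,\psi_i$ is a Lipschitz function of $(u_i,v_i)$ near $(1,1)$. If $f_i$ denotes any of them, then by (7), for $\gamma,\gamma',q\in\mathcal B$,

$$\max_i|f_i(\gamma)-f_i(\gamma')|^2+\sum_i q_i|f_i(\gamma)-f_i(\gamma')|^2\le C\|K_\gamma-K_{\gamma'}\|^2. \tag{10}$$

These estimates keep the same constants if $c_0$ is reduced. Finally, optimality gives $g_i(p)\le0$, with equality when $p_i>0$.

### B. Global Rate of EM

**Theorem 1.** For any dictionary and any positive start, run (3), and set

$$B_T=\sum_{i=1}^N\Big[\gamma_i^*/\gamma_i^{(0)}+\log\big(1+Tn_i\gamma_i^{(0)}\big)\Big].$$

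(a) If $\mathcal E^*=0$ and $T\ge4B_T$, then $\mathcal E(\gamma^{(T)})\le3B_T/T$.

(b) Let $B'_T=B_T+\mathcal E(\gamma^{(0)})$. There are absolute constants $c_1,C>0$ such that, if $\mathcal E^*\le c_1$ and $T\ge CB_T'$, then $\mathcal E(\gamma^{(T)})-\mathcal E^*\le CB'_T/T$.

In both cases, the balanced start reaches accuracy $\varepsilon\le1$ in $O((N/\varepsilon)\log(2M/\varepsilon))$ iterations.

*Proof.* We follow the potential $\Psi(\gamma)=\sum_i(p_i/\gamma_i+\log\gamma_i)$.

*Step 1: a scalar inequality.* Let $\omega(y)=y-1-\log y$. We claim that if $0<v\le r$ and $y$ lies between $1$ and $r$, then

$$1-v+\frac{v(r-1)}y+\omega(y)\ \ge\ 1+v-\frac{2v}{\sqrt r}. \tag{11}$$

Both sides are affine in $v$, and the inequality holds at $v=0$. It therefore suffices to take $v=r$, where it reads

$$(r-1)(r-y)/y+\omega(y)\ge(\sqrt r-1)^2.$$

Put $s=\sqrt r$ and $t=\sqrt y$. The bound $\omega(y)\ge(t-1)^2$ settles the case $t=s$. Otherwise, use this bound and divide by $(s-1)(s-t)>0$. It remains to show

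$$\frac{(1+s)(s+t)}{t^2}\ge1+d,\qquad d=\frac{t-1}{s-1}\in[0,1].$$

If $s>1$, the left side is at least $2$. If $s<1$, then $t\le1$ and $t\le1+s-d$, so the left side is at least $(1+s)^2/(1+s-d)\ge1+s+d$. This proves (11).

*Step 2: one iteration.* Put $y_i=\gamma_i^+/\gamma_i=1+\gamma_iv_i(r_i-1)$, and put $y_i=1$ for frozen columns. By (6), $y_i$ lies between $1$ and $r_i$. Since $\sum_i'\gamma_ig_i=\operatorname{tr}(K-I)$,

$$\begin{aligned}\Psi(\gamma^+)-\Psi(\gamma)&=\sum_i\big(\log y_i-p_ig_i/y_i\big)\\&=\operatorname{tr}(K-I)-{\sum_i}'p_ig_i/y_i-\sum_i\omega(y_i).\end{aligned} \tag{12}$$

Let $\Delta=K^{1/2}-I$. Hölder's inequality in an eigenbasis of $K$ gives $v_i^{3/2}u_i^{-1/2}\le a_i^TK^{1/2}a_i$. Thus, for column $i$, the right side of (11) is at least $a_i^T\Delta^2a_i$. Multiply (11) by $p_i$, sum over all columns, and substitute in (12). With $\Sigma_p=\Sigma(p)$, we obtain

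$$\Psi(\gamma^+)-\Psi(\gamma)\le-\operatorname{tr}(\Sigma_p\Delta^2)+\operatorname{tr}\big((I-\Sigma_p)(K-I)\big)+\sum_i(p_i-1)\omega(y_i). \tag{13}$$

We need two more facts. The EM surrogate at $\gamma$ is $q\mapsto\sum_i(\log q_i+\gamma_i^+/q_i)$ up to a constant, so the usual EM descent inequality reads

$$\mathcal E(\gamma)-\mathcal E(\gamma^+)\ge\sum_i\omega(y_i). \tag{14}$$

Also, $1/\gamma_i^+-1/\gamma_i=v_i(1-r_i)/y_i\le1$, because $v_i\le r_i\le y_i$ when $r_i<1$. Therefore

$$\Psi(\gamma^{(0)})-\Psi(\gamma^{(T)})\le B_T. \tag{15}$$

*Step 3: part (a).* Here $\Sigma_p=I$, so $p_i\le1$. At every positive $\gamma$, (13) gives

$$\Psi(\gamma^+)\le\Psi(\gamma)-\|K^{1/2}-I\|^2. \tag{16}$$

By (15), some iterate before time $T$ has $\|\Delta\|^2\le B_T/T\le1/4$. Since $s^2-1-2\log s\le3(s-1)^2$ for $s\ge1/2$, that iterate has $\mathcal E\le3\|\Delta\|^2$. The misfit does not increase afterwards, by (14).

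*Step 4: part (b).* Take $c_1\le c_0$. Then $e:=\|\Sigma_p-I\|\le2\sqrt{c_1}$ and $p_i\le2$.

If $\gamma\notin\mathcal B$, then $\|\Delta\|^2\ge\min(1/4,c_0/3)$. By (13), (14) and $K-I=2\Delta+\Delta^2$, the quantity $\Psi+\mathcal E$ decreases by at least

$$\|\Delta\|^2-2e\big(\|\Delta\|+\|\Delta\|^2\big).$$

For small $c_1$, this exceeds an absolute constant $c>0$.

If $\gamma\in\mathcal B$, the first line of (12) is at most

$$\sum_i(\gamma_i-p_i)g_i+\sum_ip_ig_i\frac{y_i-1}{y_i}.$$

By (10), $\sum_i p_i^2g_i^2\le C\|K-K_p\|^2$. As $y_i\in[1/2,2]$, Young's inequality bounds the second sum by $\frac14\|K-K_p\|^2+C\sum_i\omega(y_i)$. By (9) and (14), $\Psi+C\mathcal E$ then decreases by at least $\mathcal E(\gamma)-\mathcal E^*$.

Summing over both kinds of iteration and using monotonicity of $\mathcal E$ gives $T\min\{c,\mathcal E(\gamma^{(T)})-\mathcal E^*\}\le CB_T'$. This proves (b).

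At the balanced start, $\sum_i p_i\le2M$ gives $B_T\le2N+N\log(1+TM/N)$. In addition, $\operatorname{tr}K\le2\sum_i'p_iv_i\le4N+2M$ by (6), and $\log|\Sigma|\le\operatorname{tr}\Sigma\le3M$. Hence $\mathcal E(\gamma^{(0)})\le9N$, and the iteration count follows. □

### C. Rate of the Fixed Point Update

For (4), the natural potential can increase when the ratios $r_i$ oscillate in time. The main step below is to show that, inside $\mathcal B$, oscillation on any time scale forces a decrease of the cost.

**Theorem 2.** Fix $b\in(0,1]$. There are $c_0,c_1,C>0$, depending only on $b$, such that the following holds for any dictionary and any positive start. Let

$$H=\sum_in_i\Big[\gamma_i^{(0)}-\gamma_i^*+\gamma_i^*\log\big(\gamma_i^*/\gamma_i^{(0)}\big)\Big].$$

(a) If $\mathcal E(\gamma^{(0)})\le c_0$, then (4) satisfies $\mathcal E(\gamma^{(T)})-\mathcal E^*\le C(1+H)/T$.

(b) Suppose $\mathcal E^*\le c_1$. Run (5) until $\mathcal E\le c_0$, and (4) from then on. Accuracy $\varepsilon\le1$ is reached within $C(1+H)/\varepsilon$ iterations. For the balanced start, this is $O((M/\varepsilon)\log(2N/M))$.

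*Proof.* *Step 1: descent.* Let $\gamma\in\mathcal B$ and $x_i=r_i^b-1$. Then $|x_i|\le|r_i-1|\le\delta$ and $g_ix_i\ge(1-\delta)x_i^2$. By (7), (8) and Taylor's theorem, the cost decreases by at least $\frac14\sum_i\gamma_ix_i^2$. So the iterates stay in $\mathcal B$, and

$$\sum_i\gamma_i\psi_i^2+\|K^+-K\|^2\le C\big(\mathcal E(\gamma)-\mathcal E(\gamma^+)\big). \tag{17}$$

For $q\in\mathcal B$ define

$$D_q(\gamma)=\sum_iv_i(q)\big[\gamma_i-q_i+q_i\log(q_i/\gamma_i)\big]\ge0.$$

One iteration changes $D_q$ by $\sum_iv_i(q)[\gamma_i(e^{b\psi_i}-1)-q_ib\psi_i]$. Both $v_i(q)(e^{b\psi_i}-1)$ and $v_i(q)b\psi_i$ differ from $bg_i=bv_i(e^{\psi_i}-1)$ by at most $C(\psi_i^2+|\psi_i|\,|v_i-v_i(q)|)$. Apply (9), (10), (17) and Young's inequality. Indexing quantities by time, we get

$$\begin{aligned}D_q(t+1)-D_q(t)\le{}&b\big(\mathcal E(q)-\mathcal E_t\big)-\tfrac b8\|K_t-K_q\|^2\\&+C(\mathcal E_t-\mathcal E_{t+1})+C\sum_iq_i\psi_i(t)^2.\end{aligned} \tag{18}$$

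*Step 2: the last term of (18).* For an integer interval $J=[s,e)$, put

$$V(J)=\sum_{t\in J}\|K_t-K_s\|^2,\qquad d(J)=\mathcal E_s-\mathcal E_e.$$

Suppose $|\psi_i(t)|\le\eta$ whenever $t\in J$ and $q_i>0$. We claim that

$$\sum_{t\in J}\sum_iq_i\psi_i(t)^2\le CV(J)+C\big(\eta+|J|^{-1}\big)\big(D_q(s)+D_q(e)\big). \tag{19}$$

Let $\bar\psi_i$ be the mean of $\psi_i$ over $J$. Then

$$\sum_{t\in J}\psi_i(t)^2\le\sum_{t\in J}(\psi_i(t)-\psi_i(s))^2+|J|\bar\psi_i^2.$$

By (10), the first term contributes at most $CV(J)$. For the second, put $\ell_i=\log(\gamma_i/q_i)$. The update gives $b|J|\bar\psi_i=\ell_i(e)-\ell_i(s)=:z_i$, so

$$|J|\bar\psi_i^2\le C(\eta+|J|^{-1})\min(z_i^2,|z_i|).$$

Now (19) follows from

$$e^\ell-1-\ell\ge\tfrac13\min(\ell^2,|\ell|). \tag{20}$$

*Step 3: oscillation is controlled by descent.* We prove by induction on $|J|$ that

$$V(J)\le C_*|J|\,d(J). \tag{21}$$

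Take $q=\gamma^{(s)}$, and let $\bar D$ be the maximum of $D_q(t)$ over $s\le t\le e$. For $|J|\ge m$, split $J$ into $m$ consecutive intervals $J_l$ with lengths between $|J|/(2m)$ and $2|J|/m$. Sum (18) from $s$ to each later time, and apply (19) on every $J_l$ with $\eta=2\delta$. This gives

$$\bar D+V(J)\le C_1|J|\,d(J)+C_1\sum_lV(J_l)+C_1m\big(\delta+m/|J|\big)\bar D,$$

where $C_1\ge1$ is independent of $m$ and $\delta$.

Fix $m=\lceil4C_1\rceil$. Choose $c_0$ small and $L_0\ge m$ large so that $C_1m(\delta+m/L_0)\le1$. For $|J|>L_0$, the terms in $\bar D$ can be dropped. Since $\sum_ld(J_l)=d(J)$, the induction hypothesis gives

$$V(J)\le(C_1+C_*/2)|J|\,d(J).$$

For $|J|\le L_0$, (17) and Cauchy–Schwarz give $V(J)\le CL_0|J|\,d(J)$. So (21) holds with $C_*=\max(2C_1,CL_0)$.

*Step 4: part (a).* Now take $q=p$ and write $\mathcal G_t=\mathcal E_t-\mathcal E^*$. Applying (9) at the point $p$ gives $\|K_t-K_p\|^2\le4\mathcal G_t$. By (10),

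$$\max_{i:\,p_i>0}\psi_i(t)^2+\sum_ip_i\psi_i(t)^2\le C\mathcal G_t. \tag{22}$$

For $J=[s,e)$, it follows that

$$\sum_{t\in J}\sum_ip_i\psi_i(t)^2\le CV(J)+C\sqrt{\mathcal G_s}\,\big(1+D_p(s)+D_p(e)\big). \tag{23}$$

Indeed, use (22) if $|J|\sqrt{\mathcal G_s}\le1$, and (19) otherwise.

Divide the times $0,\ldots,T$ into epochs. An epoch beginning at $s$ ends at the last $e\le T$ with $\mathcal G_e\ge(1-\theta)\mathcal G_s$, where $\theta\le1/2$ is a small constant. On $J=[s,e)$, (21) gives $V(J)\le2C_*\theta\sum_{t\in J}\mathcal G_t$.

Sum (18) over $J$ and insert (23). For small $\theta$, the term in $V(J)$ is at most half of $b\sum_J\mathcal G_t$. For small $c_0$, the term in $D_p(e)$ can be moved to the left. Adding the single step at time $e$, bounded by (18) and (22), yields

$$1+D_p(e+1)+\frac b2\sum_{t=s}^e\mathcal G_t\le\big(1+C\sqrt{\mathcal G_s}\big)\big(1+D_p(s)\big).$$

The values $\mathcal G_s$ decrease geometrically from epoch to epoch, so the product of the factors $1+C\sqrt{\mathcal G_s}$ is bounded. Since $D_p(0)\le2H$, we get $\sum_{t\le T}\mathcal G_t\le C(1+H)$. Monotonicity of $\mathcal G_t$ proves (a).

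*Step 5: part (b).* Regard $H$ as a function of the current iterate. Update (5) changes it by $\sum_i[\gamma_i(v_i-1)-p_i\log v_i]$. Including the frozen columns can only increase this sum. Jensen's inequality gives $\log v_i\ge-a_i^T(\log\Sigma)a_i$. The change is therefore at most

$$-\big(\operatorname{tr}\Sigma-M-\log|\Sigma|\big)+\operatorname{tr}\big((\Sigma_p-I)\log\Sigma\big)\le-\tfrac13\min(x^2,x)+2\sqrt{c_1}\,x,$$

where $x=\|\log\Sigma\|$ and we applied (20) to the eigenvalues of $\log\Sigma$.

Outside $\mathcal B$ we have $x\ge\sqrt{c_0}$, because $\mathcal E\le x^2$ for $x\le1$. For small $c_1$, each preliminary step thus lowers $H$ by a constant. The phase ends within $CH$ steps without increasing $H$, and (a) applies. At the balanced start, $H\le M+2M\log(2N/M)$. □

### D. Remarks

*Finite data.* Suppose the snapshots are independent $\mathcal N(0,\Sigma_0)$ vectors, with $\Sigma_0=\Sigma(\gamma^\circ)$ for some $\gamma^\circ\ge0$. The quantity $\|\Sigma_0^{-1/2}R\Sigma_0^{-1/2}-I\|^2$ has mean $M(M+1)/L$, and it bounds $\mathcal E^*$ whenever it is at most $1/4$. So $\mathcal E^*\le c_1$ with probability at least $1-M(M+1)/(c_1L)$, whatever $N$ and $k$ are.

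*Localization.* In the noiseless case under (i) and (ii), let $s_A>0$ be the smallest singular value of $x\mapsto\sum_i x_ia_ia_i^T$ in normalized variables. On $\mathcal B$ we have $\|\gamma-p\|_2\le2\sqrt{\mathcal E}/s_A$. The $k$ largest values of $n_i\gamma_i$ therefore identify $S$ once also $\mathcal E<(s_A\min_{i\in S}p_i/4)^2$. The conditioning of the dictionary enters only at this last step.

*Dependence of EM on $N$.* With $M=1$, $R=1$, and $N$ identical columns of equal weight, EM gives $\Sigma^+-1=(1-1/N)(\Sigma-1)$. The factor $N$ in Theorem 1 is thus necessary in general.

## IV. A Slow Instance

We now show that the preliminary phase in Theorem 2 cannot be omitted.

**Theorem 3.** Fix $b\in(0,1]$. There are constants $c,C>0$ and, for infinitely many $M$, a noiseless problem with $k=M+4$ and $N\le6M$ that has the following properties.

(a) Conditions (i) and (ii) hold, $R=I$, and all column norms and source powers lie in $[c,C]$.

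(b) From $\gamma^{(0)}=(1,\ldots,1)$, update (4) satisfies, for all $t\le e^{cM}$,

$$\mathcal E(\gamma^{(t)})\ge1,\qquad\min_{i\in S}\gamma_i^{(t)}\le Ce^{-ct},\qquad\max_{i\notin S}\gamma_i^{(t)}\ge c.$$

On the same problem and from the same start, EM reaches misfit $1/2$ in $O(M\log M)$ iterations, by Theorem 1.

The construction uses inactive columns whose restricted cost is minimized locally along a circle of covariances. Two true sources alternately grow and shrink as the covariance moves between opposite points of the circle, and on average both shrink. Other inactive columns decay at geometrically spaced rates and keep the covariance swinging for an exponentially long time.

*Proof.* Auxiliary symbols are local to this proof.

*Step 1: matrix components.* We first allow $\Sigma=\sum_i\gamma_iW_i$, with $W_i\succeq0$ of rank at most four, target $I$, and $r_i=\operatorname{tr}(K^2W_i)/\operatorname{tr}(KW_i)$.

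Such a model is simulated exactly by a dictionary with four times as many rows. A rank-one component $ww^T$ is replaced by the four columns of $I_4\otimes w$. Any other component is written as $BB^T$, where $B$ has four columns, and is replaced by the 16 vectors $\operatorname{vec}(BO)/2$. Here $O$ ranges over Kronecker products of two matrices from

$$I_2,\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

These products are orthogonal matrices and form an orthogonal basis of $\mathbb R^{4\times4}$. The outer products of the new columns therefore sum to $I_4\otimes W_i$, and at covariance $I_4\otimes\Sigma$ each of them has ratio $r_i$.

*Step 2: a circle of minima.* For $z\in\mathbb C$, let

$$\Omega(z)=\begin{pmatrix}\operatorname{Re}z&\operatorname{Im}z\\\operatorname{Im}z&-\operatorname{Re}z\end{pmatrix}.$$

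Put $\lambda_1=\sqrt{18/19}$, $\lambda_2=\sqrt{2/3}$ and $\phi_j=2\pi j/42$. On $\mathbb R^2\oplus\mathbb R^2$, take the 42 inactive components

$$W_j=\tfrac{152}3\big(I+\Omega(e^{\mathrm i\phi_j})\big)\oplus\tfrac{24}{13}\big(I+\tfrac{\lambda_2}{\lambda_1}\Omega(e^{\mathrm i\phi_j})\big).$$

From now on $\gamma$ denotes their weights. Write $\alpha=\sum_j\gamma_j$, $z=\sum_j\gamma_je^{\mathrm i\phi_j}$ and $s=1-|z|^2/(\lambda_1\alpha)^2$. Up to a constant, the cost of these components alone is

$$4\log\alpha+\log(1+18s)+\log(1+2s)+\frac1{4\alpha}\Big(\frac3{1+18s}+\frac{13}{1+2s}\Big).$$

At $(\alpha,s)=(1,0)$ the gradient vanishes and the Hessian is $\begin{pmatrix}4&20\\20&184\end{pmatrix}\succ0$. Hence

$$\mathcal Z=\{\gamma>0:\ \alpha=1,\ |z|=\lambda_1\}$$

is a manifold of local minima of this cost, and the kernel of the Hessian in $\gamma$ is its tangent space. With $\theta=\arg z$, the inverse covariance on $\mathcal Z$ is

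$$K(\theta)=\tfrac38\big(I-\lambda_1\Omega(e^{\mathrm i\theta})\big)\oplus\tfrac{13}8\big(I-\lambda_2\Omega(e^{\mathrm i\theta})\big). \tag{24}$$

The first block of $K-K^2$ is

$$\tfrac\tau2I-\tfrac3{32}\lambda_1\Omega(e^{\mathrm i\theta}),\qquad\text{with a constant }\tau>0. \tag{25}$$

Every angle occurs on $\mathcal Z$. Indeed, $41\lambda_1/40<1$, so nonnegativity of the Fejér kernel shows that

$$f(\phi)=1+2\lambda_1\sum_{l=1}^{40}\frac{41-l}{40}\cos l\phi>0.$$

The weights $q_j(\theta)=f(\phi_j-\theta)/42$ have $\alpha=1$ and $z=\lambda_1e^{\mathrm i\theta}$.

*Step 3: response to a perturbation.* At points of $\mathcal Z$, put $G=b\operatorname{diag}(\gamma_j/v_j)$, where $v_j=\operatorname{tr}(KW_j)$, and use the inner product given by $G^{-1}$.

Consider the gradient lines of $\theta$ within $\mathcal Z$, parametrized by $\theta$. They exist for all $\theta$. To see this, note that by Lagrange multipliers the vector $(v_j\,d\log\gamma_j/d\theta)_j$ is a combination of $(1)_j$, $(\cos\phi_j)_j$ and $(\sin\phi_j)_j$. Its ordinary inner product with $\gamma-q(\theta)$ is therefore zero. When we differentiate

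$$D=\sum_jv_j\big[\gamma_j-q_j+q_j\log(q_j/\gamma_j)\big]$$

along a line, the terms containing $d\gamma/d\theta$ cancel. The remaining terms are at most $C(1+D)$, since $v_j$ and $q_j$ are smooth, positive and periodic in $\theta$. By Gronwall's inequality, the weights stay away from zero on bounded intervals of $\theta$.

For $-\pi/2<\theta<3\pi/2$, label each line by the point $\zeta$ where it crosses $\theta=\pi/2$. Let $\mathcal Z_0$ be the compact part of $\mathcal Z$ on which $\theta\in[0,\pi]$ and $\zeta$ lies in a fixed small closed ball around $q(\pi/2)$.

Near $\mathcal Z_0$, write $\gamma=\bar\gamma+d$, with $\bar\gamma\in\mathcal Z$ and $d$ normal to $\mathcal Z$ at $\bar\gamma$. Assign to $\gamma$ the coordinates $\theta,\zeta$ of $\bar\gamma$.

Now add a small matrix $P$ to the covariance. To first order, this adds $U=\operatorname{tr}((K-K^2)P)$ to the cost. Expanding (4) at $\bar\gamma$ gives

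$$\gamma^+=\bar\gamma+(I-G\nabla^2\mathcal L)d-G\nabla U+O(\|d\|^2+\|P\|^2). \tag{26}$$

The operator $G\nabla^2\mathcal L$ is self-adjoint for our inner product, and its eigenvalues on the normal space are positive. They are also less than $2$. Indeed, for $Z=\sum_j x_jW_j\ne0$, a Schur complement gives $ZKZ\preceq\sum_j x_j^2W_j/\gamma_j$. Since $r_j=1$ on $\mathcal Z$, expression (8) is strictly less than $2\sum_j x_j^2v_j/\gamma_j=2b\,x^TG^{-1}x$.

On $\mathcal Z$, the function $U$ depends only on $\theta$, so the tangential part of $G\nabla U$ points along the gradient lines. Separating (26) into components, we obtain, uniformly near $\mathcal Z_0$,

$$\begin{aligned}\|d^+\|&\le\rho\|d\|+C(\|P\|+\|d\|^2),\\\zeta^+&=\zeta+O(\|d\|^2+\|P\|^2),\\\theta^+&=\theta-\mu\,U'(\theta)+O(\|d\|^2+\|P\|^2).\end{aligned} \tag{27}$$

Here $\rho<1$, the norm of $d$ is taken at its base point, and $\mu$ lies between positive constants depending only on $b$.

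*Step 4: the true sources and the intended motion.* In the first plane, take the three active components $(I+\Omega(e^{2\pi\mathrm ij/3}))/3$. In the second, take the two coordinate projectors. These five components have rank one and sum to $I_4$.

By (24), the first three have $r\le3/4$ on $\mathcal Z$. Let $\varrho_1(\theta),\varrho_2(\theta)$ be the values of $\log r$ for the other two. Then

$$\tfrac12\big(\varrho_j(0)+\varrho_j(\pi)\big)=\tfrac12\log\tfrac{169}{192}<-0.06.$$

We will make $\theta$ follow

$$\Theta(t)=\arg\big(\cos(\omega\log t)+\mathrm i\eta\big).$$

As $\eta\to0$, the mean of $\varrho_j(\arg(\cos x+\mathrm i\eta))$ over a period tends to $\frac12\log\frac{169}{192}$. Fix $\eta>0$ so that both means are below $-0.06$. Averaging of periodic functions then gives, for all large $\omega$,

$$\int_0^1\varrho_j(\Theta(tx))\,dx\le-0.05\qquad(t>0,\ j=1,2). \tag{28}$$

Let $h(x)=1/(1+e^x)$ and $\hat h(\omega)=\int_0^\infty h(x)x^{-\mathrm i\omega}dx$. The function $\hat h$ is real analytic and $\hat h(0)>0$, so we can fix such an $\omega$ with $\hat h(\omega)\ne0$. Fix $\beta>0$ so that each $\varrho_j$ varies by at most $0.01$ over intervals of length $\beta$. Finally, set

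$$w(x)=\operatorname{Re}\big(x^{\mathrm i\omega}/\hat h(\omega)\big)+\mathrm i\eta/\hat h(0).$$

This function is bounded, its argument lies in $[\vartheta,\pi-\vartheta]$ for some $\vartheta>0$, and

$$\int_0^\infty h(x)\,w(t/x)\,dx=\cos(\omega\log t)+\mathrm i\eta. \tag{29}$$

*Step 5: the driving components.* We will choose small $\nu,1/\Lambda,\kappa$, then a large integer $m$, then small $\varepsilon$, and finally small $\xi$. None depends on the size parameter $n$. From now on, implied constants may depend on the parameters up to $m$, but not on $\varepsilon,\xi,n$ or time.

For $0\le l<n$, put $\varepsilon_l=\varepsilon e^{-\nu l}$ and define, on the first plane,

$$Q_l=\frac{I+\kappa\,\Omega(w(1/\varepsilon_l))}{b\tau}\succeq0.$$

For each $l$, add $m$ new coordinates. Each new coordinate vector $e$ carries an active component $ee^T$ and an inactive component $ee^T+\varepsilon_lQ_l$. Their weights $y_l'$ and $y_l$ both start at $1/2$, and the $m$ copies evolve identically. Start $\gamma$ at $q(\pi/2)$, and start the five weights of Step 4 at $\xi$.

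The active components sum to the identity, and the covariance remains block diagonal. Below, $K$ denotes the inverse of its first $4\times4$ block. Set

$$T=\frac{e^{\nu(n-1)}}{\Lambda\varepsilon},\qquad \pi_t=\frac{\varepsilon}{1+\varepsilon t},\qquad\text{so that }\sum_{t\ge0}\pi_t^2\le2\varepsilon.$$

We prove by induction that, for a constant $C_2$ and all $t\le T$,

$$\bar\gamma_t\in\mathcal Z_0,\qquad\|d_t\|\le C_2\pi_t,\qquad\text{the five weights are at most }\varepsilon^2e^{-bt/50}. \tag{30}$$

Assume (30) up to the current time. The active component of a new coordinate has ratio $1/(y_l+y_l')$. The inactive one has this ratio multiplied by

$$\chi=\frac{1+\varepsilon_l(y_l+y_l')^2\operatorname{tr}(K^2Q_l)}{1+\varepsilon_l(y_l+y_l')\operatorname{tr}(KQ_l)}.$$

Each iteration multiplies $\log(y_l+y_l')$ by $1-b$ and adds $O(\varepsilon)$, so $y_l+y_l'=1+O(\varepsilon)$. It also adds $b\log\chi$ to $\log(y_l/y_l')$. By (25),

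$$y_l(t)=(1+O(\varepsilon))\,h(c_{l,t}\varepsilon_lt),\qquad|c_{l,t}-1|\le C_w\kappa+O(\varepsilon), \tag{31}$$

where $C_w$ depends only on $w$. In particular, we may assume $y_l(t)\le2e^{-\varepsilon_lt/2}$.

The perturbation in (27) is therefore

$$P_t=\frac m{b\tau}\Big(\sum_l\varepsilon_ly_l(t)\,I+\kappa\,\Omega(F_t)\Big)\oplus0+O(\pi_t^2),\qquad F_t=\sum_l\varepsilon_ly_l(t)\,w(1/\varepsilon_l),$$

where the error accounts for the five small weights. Summing over the geometric rates gives $\|P_t\|\le C_1\pi_t$, with $C_1$ independent of $C_2$.

Since $\pi_{t+1}\ge(1-\varepsilon)\pi_t$, the first line of (27) preserves $\|d_t\|\le C_2\pi_t$ if $C_2$ is large and $\varepsilon$ is small. The second line shows that $\zeta$ moves by $O(\varepsilon)$ in total. By (25), the third becomes

$$\theta_{t+1}-\theta_t=m\kappa\mu_t\,|F_t|\sin(\arg F_t-\theta_t)+O(\pi_t^2), \tag{32}$$

with $\mu_t$ between positive constants depending only on $b$.

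We have $\arg F_t\in[\vartheta,\pi-\vartheta]$, so the main term in (32) points inward near both ends of $[0,\pi]$. Each step is $O(\varepsilon)$, and so is the sum of all the errors. Thus $\theta$ stays in $(0,\pi)$, and the first two assertions of (30) persist.

*Step 6: tracking and suppression.* Let $t_1=\lceil\Lambda/\varepsilon\rceil$ and $t_1\le t\le T$. The points $\varepsilon_lt$ have spacing $\nu$ on a logarithmic scale, and their range covers $[1/\Lambda,\Lambda]$. Up to the errors in (31), $\nu tF_t$ is a Riemann sum for (29) in the variable $\log x$.

In that variable, the integrand and its derivative have integrable bounds independent of $t$. Moreover, $|h(cx)-h(x)|\le|c-1|xe^{-x/2}$ for $c\ge1/2$. We can therefore fix $\nu,\Lambda,\kappa$, independently of $m$, so that for all small $\varepsilon$,

$$|\arg F_t-\Theta(t)|\le\beta/4,\qquad|F_t|\ge\frac\eta{2\nu t}.$$

Suppose $|\theta_t-\Theta(t)|\ge\beta/2$. Then $|\theta_t-\arg F_t|\in[\beta/4,\pi-\vartheta]$, and the main term of (32) moves $\theta_t$ toward $\Theta(t)$ by at least $c'm/t$. Here $c'>0$ is independent of $m$ and $\varepsilon$. Meanwhile, $\Theta$ moves by at most $\omega/(\eta t)$.

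Choose $m$ with $c'm\ge\omega/\eta+11$. For small $\varepsilon$, the error in (32) is at most $1/t$, and $\theta_t-\Theta(t)$ changes by at most $\beta/2$ in any step with $t\ge t_1$. The distance thus decreases by at least $10/t$ whenever it is at least $\beta/2$. Since $\sum_{t_1\le t<2t_1}10/t>\pi$,

$$|\theta_t-\Theta(t)|\le\beta\qquad(t\ge2t_1). \tag{33}$$

The average of $\varrho_j(\Theta(s))$ over $1\le s\le t$ differs from the integral in (28) by $O(t^{-1}\log t)$. Also, $K_t=K(\theta_t)+O(\varepsilon)$. By (28) and (33), there is $t_2$, independent of $\xi$ and $n$, such that each of the five components satisfies

$$\sum_{s<t}\log r(s)\le-t/50\qquad(t\ge t_2).$$

Before time $t_2$, their ratios are at most $4$. Their weights are therefore at most $\xi\,5^{t_2}e^{-bt/50}$, and this bound at time $t$ uses (30) only at earlier times. Taking $\xi=\varepsilon^25^{-t_2}$ closes the induction.

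*Step 7: the dictionary.* Multiply each component by its initial weight, so that all weights start at $1$. This leaves the ratios and the covariances unchanged. Step 1 now gives

$$M=4(4+mn),\qquad k=M+4,\qquad N=k+16(42+mn).$$

For large $n$ we have $N\le6M$ and $T\ge e^{cM}$. Column norms and source powers lie between constants independent of $n$. Orthogonal sources with these powers give $R=I$.

Up to time $T$, (24) and (30) show that $K_t$ has an eigenvalue below $0.02$, so $\mathcal E>2$. The five active weights are at most $Ce^{-bt/50}$. The 42 inactive weights are bounded below, by compactness of $\mathcal Z_0$.

It remains to arrange (ii). The outer products of the active columns are linearly independent, rank-one matrices span the symmetric matrices, and $N\le M(M+1)/2$. Hence (ii) holds for a generic choice of the inactive columns. The first $T$ iterates depend continuously on those columns. A small enough generic perturbation therefore gives (ii) and preserves all the conclusions, after adjusting $c$ and $C$. □

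## V. Conclusion

The absence of spurious local minima in M-SBL does not by itself make its algorithms efficient. When the optimal misfit is small, EM has a polynomial iteration bound on every dictionary. The fixed point and MacKay updates do not, even under the recovery conditions of [2]. With a preliminary phase of the same cost per step, they need a number of iterations that is only logarithmic in the resolution.

The slow instance is a worst-case construction. It has exponentially close columns and no quantitative margin in (ii), and we have not optimized or evaluated the constants. It remains open whether a well-conditioned instance can be exponentially slow, and whether the upper bounds extend to far fewer than $M^2$ random snapshots.
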